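\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Pursuit-Evasion With a Velocity-Constrained Double Integrator:
A Short Proof of the HJI Identity at Regular States and a Counterexample
to Nash Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the planar game in which a double-integrator pursuer with bounded
speed and acceleration seeks point capture of a slower single-integrator
evader. Zhao, Yan, He, Guan and Duan constructed strategies and a candidate
capture time for this game. Their main theorem states that this time satisfies
the Hamilton--Jacobi--Isaacs (HJI) equation with those strategies substituted,
and infers that the strategies form a Nash equilibrium. We give a short proof
of the HJI identity at regular states. These include all states at which the
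candidate time is positive, differentiable and locally given by one of its two
formulas. One argument covers both formulas, without computing the gradient of
the candidate time or differentiating the thrust direction. The Nash conclusion
cannot be proved, because it is false. A classical sidestep lets the evader
avoid point capture forever from every nonterminal state, and we give an
explicit state at which the proposed strategies violate the equilibrium
inequalities.
\end{abstract}

\begin{IEEEkeywords}
double integrator, envelope theorem, Hamilton--Jacobi--Isaacs equation, point
capture, pursuit-evasion games.
\end{IEEEkeywords}

\section{Introduction}
Pursuit-evasion (PE) games are a basic model of conflict between autonomous
agents, one of which tries to reach the other in the least time. Their theory
goes back to Isaacs~\cite{isaacs}, who related the value of such a game to a
partial differential equation, now called the Hamilton--Jacobi--Isaacs (HJI)
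equation. This equation can seldom be solved directly. A common alternative is
to construct a candidate value geometrically and check the equation afterwards;
see, e.g.,~\cite{lee}. Dorothy et al.~\cite{dorothy} stress that the capture
guarantees drawn from such constructions depend on what the pursuer knows about
the evader's control.

Inertia makes both the construction and the check harder. The classical game
between an accelerating pursuer and an evader in simple motion is the isotropic
rocket game~\cite{isaacs,bernhard}. More recently, Li et al.~\cite{li} used
isochrones to study a damped double-integrator pursuer, and Lyu et
al.~\cite{lyu} treated reach-avoid games with damped dynamics. For a single
vehicle with a hard speed limit, Baez et al.~\cite{baez} computed paths that
thrust in a fixed direction and then coast.

Zhao et al.~\cite{zhao} use paths of this form in a PE game between a
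speed-limited pursuer ($P$) and a single-integrator evader ($E$). Their
candidate capture time $V$ is a root of a quartic if capture is planned before
$P$ attains its speed limit, and the maximum of a function of the thrust angle
otherwise. Their main result \cite[Theorem~1]{zhao} has two clauses: $V$
satisfies the HJI equation with the proposed controls substituted, and the
strategies are therefore a Nash equilibrium. The proof in~\cite{zhao}, which is
the only one we know, addresses the first clause. It treats the two cases
separately. In the second case it lists twenty-four partial derivatives of
auxiliary quantities, assembles the six partial derivatives of $V$, and
simplifies the resulting expression.

In this work, we replace that calculation by two observations. If the thrust
direction is frozen, the equation defining $V$ becomes an inequality at nearby
states. If both players follow their plans, the planned meeting point does not
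move. The first observation is used as in the envelope
theorem~\cite{benveniste,milgrom}, and takes the place of the stationarity
condition by which terms are cancelled in~\cite{zhao}. The second is the usual
time shift of dynamic programming~\cite{isaacs}. The contributions are the
following.
\begin{enumerate}
\item We prove the HJI identity of~\cite{zhao} in both cases by one short
argument. It holds at regular states (Section~\ref{sec:opt}), a differentiability
assumption that is implicit in~\cite{zhao}. The thrust direction need not be
differentiable or unique.
\item We show that the two defining equations agree when capture is planned
exactly at the speed limit. We also prove that the two players' directions then
coincide, which~\cite{zhao} uses without proof.
\item We show that the Nash clause is false, so the theorem cannot be proved as
printed. The evasive maneuver is not new: it is the sidestep familiar from the
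isotropic rocket game and from the evasion theory of Pontryagin and
Mishchenko~\cite{pontryagin}. We also give conditions under which $V$ fails the
min--max form of the HJI equation.
\end{enumerate}

Section~\ref{sec:pf} sets up the game. Section~\ref{sec:st} defines the
strategies and states the results. Section~\ref{sec:ex} gives two exact
examples, and Section~\ref{sec:cc} concludes. Only definitions are taken
from~\cite{zhao}; none of its lemmas is used.

\section{Problem Formulation}\label{sec:pf}
Let $r\in\mathbb R^2$ be the position of $P$ minus that of $E$, let $v$ be the
velocity of $P$, and put $x=(r,v)$. The pursuer chooses its acceleration
$\alpha$ and the evader its velocity $e$:
\begin{equation}\label{dyn}
\dot r=v-e,\quad \dot v=\alpha,\qquad
|\alpha|\le a,\ \ |v|\le b,\ \ |e|\le c.
\end{equation}
Here $a>0$ and $b>c>0$ are the constants $\bar a_P,\bar v_P,\bar v_E$
of~\cite{zhao}. The cost $J$ is the first time at which $r=0$, and $J=+\infty$
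if there is none. As in~\cite{zhao}, strategies $S_P^*,S_E^*$ form a Nash
equilibrium if
\begin{equation}\label{nash}
J(S_P^*,S_E)\le J(S_P^*,S_E^*)\le J(S_P,S_E^*)
\end{equation}
for all strategies $S_P,S_E$.

For a function $V$ and given controls $\alpha^*,e^*$, equation (5)
of~\cite{zhao} reads
\begin{equation}\label{hji}
\nabla_rV\cdot(v-e^*)+\nabla_vV\cdot\alpha^*+1=0,
\end{equation}
since the gradients of $V$ in the two players' positions are $\pm\nabla_rV$. We
call \eqref{hji} the \emph{HJI identity}, to distinguish it from the min--max
equation, which for $|v|<b$ is
\begin{equation}\label{minmax}
\min_{|\alpha|\le a}\max_{|e|\le c}
\{\nabla_rV\cdot(v-e)+\nabla_vV\cdot\alpha+1\}=0.
\end{equation}

\section{Candidate Strategies}\label{sec:st}
Subsections~\ref{sec:one} and~\ref{sec:two} restate the construction
of~\cite{zhao} in vector form. Subsection~\ref{sec:both} proves the two
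observations, and Subsection~\ref{sec:opt} turns to optimality.

For a unit vector $u$, let $\tau=\tau(v,u)$ be the larger root of
$|v+a\tau u|=b$. Full thrust along $u$ reaches the speed limit at time $\tau$,
with velocity $p=v+a\tau u$. Solving for $\tau$ gives
\begin{equation}\label{tau}
p\cdot u=v\cdot u+a\tau=\sqrt{b^2-|v|^2+(v\cdot u)^2}.
\end{equation}
Thus $\tau$ is smooth where $p\cdot u>0$. For $|v|\le b$ this inequality holds
unless $|v|=b$ and $v\cdot u=0$, in which case $\tau=0$. The planned position
of $P$ at time $t$, measured from the initial position of $E$, is
\begin{equation}\label{X}
X(x,t,u)=r+vt+\tfrac a2(t^2-\sigma^2)u,
\end{equation}
where the coasting time is $\sigma=0$ in Case~I below and $\sigma=t-\tau(v,u)$
in Case~II.

\subsection{Strategies when capture is planned before the speed limit is
reached (Case I)}\label{sec:one}
Consider the roots $t>2c/a$ of
\[
\Gamma(t)=|r+vt|^2-(\tfrac a2t^2-ct)^2 .
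\]
Each determines a unit vector $u$ through
\begin{equation}\label{tangent}
r+vt=(ct-\tfrac a2t^2)u .
\end{equation}
Case~I applies if some such root satisfies $t\le\tau(v,u)$. Then $V(x)$ is the
smallest root that does, $u^*$ is its unit vector, and the heading of $E$ is
$n=u^*$.

\subsection{Strategies in the remaining case (Case II)}\label{sec:two}
Now $X=r-\frac a2\tau^2u+pt$. The polynomial
\[
Q_u(t)=|r-\tfrac a2\tau^2u+pt|^2-c^2t^2
\]
is quadratic in $t$, with leading coefficient $b^2-c^2>0$. Let $T(x,u)$ be its
larger root when its roots are real, and set
\begin{equation}\label{max}
V(x)=\max_u T(x,u).
\end{equation}
We consider only states at which this maximum exists and is positive, as a
capture time must be. Let $u^*$ be any maximizer, and let $n$ be the unit vector
along $X(x,V(x),u^*)$. If $p\cdot u^*=0$, we replace $u^*$ by $v/b$, which
changes neither $\tau=0$ nor $X$. Hence $p\cdot u^*>0$ in both cases.

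\subsection{Properties common to both cases}\label{sec:both}
In either case
\begin{equation}\label{meet}
X(x,V(x),u^*)=cV(x)\,n,
\end{equation}
and the proposed controls are\footnote{When $|v|=b$ and $v\cdot u^*<0$, the
displayed control law of~\cite{zhao} gives zero thrust, whereas its trajectory
formula (26) and its appendix use full thrust. We follow the latter. At all
other states the two agree.}
\begin{equation}\label{controls}
e^*=cn,\qquad
\alpha^*=\begin{cases}au^*,&\tau(v,u^*)>0,\\0,&\tau(v,u^*)=0.\end{cases}
\end{equation}

\begin{lemma}[Arbitrary thrust direction]\label{lm1}
For every state $x$ and every unit vector $u$ for which $\tau$ is real,
\[
|X(x,V(x),u)|\ge cV(x).
\]
\end{lemma}
\begin{proof}
Put $t=V(x)$. In Case~I, the triangle inequality and \eqref{tangent} give
$|X|\ge\frac a2t^2-|r+vt|=ct$. In Case~II, $Q_u$ has no root beyond $t$ by
\eqref{max}, so $Q_u(t)\ge0$.
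\end{proof}

\begin{lemma}[Time shift]\label{lm2}
Let $x_h=(r_h,v_h)$ be the state reached from $x$ by holding the controls
\eqref{controls} for a short time $h\ge0$. Then
\[
X(x_h,t-h,u^*)=X(x,t,u^*)-chn,
\]
where both sides use the formula for the case of $x$.
\end{lemma}
\begin{proof}
If $\alpha^*=0$, then $v_h=v$, $\tau=0$ and $X=r+vt$, and the claim is
immediate. Otherwise $v_h=v+ahu^*$ and $r_h=r+vh+\frac a2h^2u^*-chn$. Both $t$
and $\tau$ decrease by $h$, so $\sigma$ is unchanged. The claim follows from
\eqref{X} and $h^2+2h(t-h)+(t-h)^2=t^2$.
\end{proof}

\subsection{Optimality of the strategies}\label{sec:opt}
Call $x$ a \emph{switching state} if $V(x)=\tau(v,u^*)>0$. Call $x$
\emph{regular} if $V$ is positive and differentiable at $x$, and either a single
case applies throughout a neighborhood of $x$ or $x$ is a switching state. At
$|v|=b$, derivatives refer to the same formulas continued to $|v|>b$, with $u$
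ranging over the directions for which $\tau$ is real. The calculation
in~\cite{zhao} differentiates each formula in all state variables, so it also
presupposes regularity. In addition, it differentiates $u^*$.

\begin{theorem}[HJI identity and agreement at the switch]\label{th1}
Let $V$, $\alpha^*$ and $e^*$ be as above.
\begin{enumerate}
\item[(i)] The HJI identity \eqref{hji} holds at every regular state, in
both cases.
\item[(ii)] At a switching state of either case, $n=u^*$, and $V(x)$ is a root
of both $\Gamma$ and $Q_{u^*}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

Theorem~\ref{th1} covers the three calculations that make up the proof of
\cite[Theorem~1]{zhao}. The last of them, part (ii), is described there as
continuity of $V$; Section~\ref{sec:ex} shows that it does not imply continuity.
The step from \eqref{hji} to \eqref{nash} rests in~\cite{zhao} on the assertion
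that the two are equivalent. The next theorem shows that they are not.

\begin{theorem}[Evasion of point capture]\label{th2}
From every state with $r\ne0$, the evader can avoid capture forever against
every admissible acceleration, observing the state only at the times $kc/a$,
$k=0,1,\dots$ Hence, from such a state, no pair of open-loop or feedback
strategies with a finite capture time satisfies \eqref{nash}.
\end{theorem}
\begin{proof}
At time $t_k=kc/a$, the evader picks a unit vector $m$ with $m\cdot v(t_k)=0$
and $m\cdot r(t_k)\le0$, and uses $e=cm$ until $t_{k+1}$. For $0<s\le c/a$,
\[
m\cdot r(t_k+s)\le\tfrac a2s^2-cs<0 .
\]
So $r$ never vanishes. This deviation gives $J=+\infty$ and violates the first
inequality in \eqref{nash}. Against a fixed strategy of $P$, the resulting $e$
is a function of time, so the deviation is also available in open loop.
\end{proof}

In particular, $\min\max J=+\infty$, so $V$ is not the value of the game. Nor
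can Theorem~\ref{th1}(i) be strengthened to \eqref{minmax} at the following
states.

\begin{proposition}[Failure of the min--max equation]\label{pr1}
Let $x$ be a regular, nonswitching state of Case~II with $|v|<b$ and with $r,v$
linearly independent. Then the left side of \eqref{minmax} is negative at $x$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

\section{Examples}\label{sec:ex}
In both scenarios $a=c=1$. All displayed vectors lie on the first coordinate
axis and are written as scalars.

\emph{Scenario I (the strategies are not an equilibrium).} Take $b=10$,
$r=-3/2$ and $v=1$. For $t>2$, the equation $\Gamma(t)=0$ reduces to
$t-\frac32=\frac12t^2-t$. Hence Case~I applies, with $V=3$, $u^*=n=-1$ and
$\tau=11$. Holding the controls \eqref{controls} gives
\[
r_h=-\tfrac12(1-h)(3-h),\qquad v_h=1-h .
\]
For $0\le h<1$ and $t>2$ we have $r_h+v_ht>\frac12(1-h^2)>0$, and the only root
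of $\Gamma$ above $2$ is $3-h<\tau$. Recomputing the controls at $x_h$ therefore
returns $u^*=n=-1$. So the proposed pair yields $J=1$, whether it is played in
open loop or as a feedback. By Theorem~\ref{th2}, it violates the first
inequality in \eqref{nash}. In open loop it violates the second as well, since
$\alpha=+1$ gives capture at time $\sqrt7-2<1$.

Note that $V(x_h)=3-h$ tends to $2$ as capture approaches. Thus $V$ fails the
terminal condition $V=0$ that a verification theorem would require.

\emph{Scenario II (a jump at the switch).} Take $b=5$, $v=2$ and $r=-\rho$, with
$\rho$ near $15/2$. The equation $2t-\rho=\frac12t^2-t$ has no real root. So the
only root of $\Gamma$ above $2$ solves $\frac12t^2+t=\rho$, and it has $u=1$ and
$\tau=3$. At $\rho=15/2$ we obtain a switching state with $V=3$. For $\rho>15/2$
Case~II applies, and the direction $u=-1$ has $\tau=7$ and
$T=(49/2-\rho)/4$. This root is smaller than $\tau$, but the maximization
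in~\cite{zhao} does not exclude it. Hence $\liminf V\ge17/4$ as
$\rho\downarrow15/2$, and $V$, as defined, is discontinuous there.

\section{Conclusion}\label{sec:cc}
At regular states, the HJI identity of~\cite{zhao} follows from an inequality
for a frozen thrust direction and a time shift, whether or not the speed limit
is reached. The identity does not imply Nash optimality, and under point capture
the game has no equilibrium with a finite capture time from a nonterminal state.
A natural next problem is the speed-limited game with a positive capture radius,
which we have not addressed.

\appendices
\section{Proof of Theorem~\ref{th1}}\label{app1}
Fix $x$, and write $t=V(x)$ and $u=u^*$.

(i) Keep $u$ frozen and define
\[
F(y,s)=|X(y,s,u)|-cs,
\]
using the formula for the case of $x$. This function is smooth near $(x,t)$,
because $X=ctn\ne0$ and $p\cdot u>0$ there. Let $\nabla F$ be its state gradient
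and $\kappa=\partial_sF$, both at $(x,t)$.

By Lemma~\ref{lm1} and \eqref{meet}, the function $y\mapsto F(y,V(y))$ is
nonnegative near $x$ and zero at $x$. Its gradient therefore vanishes:
\begin{equation}\label{env}
\nabla F+\kappa\nabla V=0 .
\end{equation}
(Near a switching state both cases may occur. The two versions of $X$ then
differ by $\frac a2(V(y)-\tau)^2u=O(|y-x|^2)$, so the function is at least
$-O(|y-x|^2)$, and \eqref{env} still holds.) Since $\nabla_rF=n\ne0$, equation
\eqref{env} forces $\kappa\ne0$.

By Lemma~\ref{lm2} and \eqref{meet}, $X(x_h,t-h,u)=c(t-h)n$. Hence
$F(x_h,t-h)=0$ for small $h\ge0$. Differentiating at $h=0$ gives
\[
\nabla F\cdot f=\kappa,\qquad f=(v-e^*,\alpha^*).
\]
With \eqref{env} this yields $\kappa(\nabla V\cdot f+1)=0$, which is
\eqref{hji}.

(ii) At $t=\tau$ the two versions of $X$ coincide, so \eqref{meet} gives
$Q_u(t)=0$. If $n=u$, then \eqref{meet} is \eqref{tangent}, and so
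$\Gamma(t)=0$. In Case~I, $n=u$ by definition.

In Case~II, Lemma~\ref{lm1} says that $u$ minimizes $|X(x,t,\cdot)|$. Rotate $u$
towards a unit vector $m\perp u$. Since $\sigma=0$ at $u$, the derivative of
$|X|$ is $\frac a2t^2\,n\cdot m$, and therefore $n=\pm u$. As $t$ is the larger
root of $Q_u$, we have $0\le Q_u'(t)=2ct(n\cdot p-c)$. Thus $n\cdot p$ and
$u\cdot p$ are both positive, and $n=u$. \hfill$\square$

\section{Proof of Proposition~\ref{pr1}}\label{app2}
Keep the notation of Appendix~\ref{app1}. Here $\tau>0$ and
$\sigma=t-\tau\ne0$. Since $\kappa=Q_u'(t)/(2ct)\ge0$ and $\kappa\ne0$, we have
$\kappa>0$. By \eqref{env}, $\nabla_rV=-n/\kappa$, so $e^*$ attains the maximum
in \eqref{minmax}. In view of \eqref{hji}, it suffices to show that
$\alpha^*=au$ does not attain the minimum. By \eqref{env}, this follows if
$\nabla_vF\cdot m\ne0$ for a unit vector $m\perp u$.

Differentiate $|v+a\tau u|=b$. Moving $v$ along $m$ changes $\tau$ at the rate
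$\mu=-(p\cdot m)/(a\,p\cdot u)$, and rotating $u$ towards $m$ changes it at the
rate $a\tau\mu$. By Lemma~\ref{lm1}, $|X|$ is stationary under this rotation.
Using $t^2-\sigma^2=\tau(t+\sigma)$ and dividing by $a\tau$, we obtain
\begin{equation}\label{rot}
\tfrac12(t+\sigma)\,n\cdot m+a\sigma\mu\,n\cdot u=0 .
\end{equation}
Consequently
\[
\nabla_vF\cdot m=t\,n\cdot m+a\sigma\mu\,n\cdot u=\tfrac12\tau\,n\cdot m .
\]
Suppose that $n\cdot m=0$. Then \eqref{rot} gives $\mu=0$, so
$v\cdot m=p\cdot m=0$. Now \eqref{meet} gives $r\cdot m=0$, contrary to the
independence of $r$ and $v$. \hfill$\square$

\end{document}
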